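# Clustering Axis-Parallel Flats with Two Centers: A Helly Theorem for Heavily Incomplete Data

Claude

*Autonomous unpublished manuscript*

A record with at most $\Delta$ missing entries is an axis-parallel flat of dimension at most $\Delta$. We study the 2-center problem for $n$ such flats in $\mathbb{R}^d$: find two balls of least common radius such that every flat meets one of them. The best approximation ratio previously known in polynomial time was $O(\Delta^{1/4})$. We give randomized algorithms with ratio $O(\Delta^{\delta})$ in polynomial time, for any fixed $\delta>0$, and with ratio $O(\log^{3.5}\Delta)$ in time quasi-polynomial in $\Delta$. For each trial radius the time is linear in $n$ and $d$. Conversely, every constant ratio is NP-hard, and a small power of $\log\Delta$ cannot be reached in quasi-polynomial time unless NP has randomized quasi-polynomial algorithms.

The same rounding procedure proves a Helly-type theorem for these flats. For fixed $\delta\in(0,1)$ and large $\Delta$, if every $\Delta^{2+\delta}$ of them can be covered by two balls of radius $r$, then all can be covered by two balls of radius $(\log\Delta)^{O(1/\delta)}r$. A polylogarithmic expansion is necessary: with the factor $\frac15(\log\Delta)^{1/4}$, the Helly number exceeds $2^{\Delta^{1/7}}$. With three or more centers it exceeds this bound even for the factor $\frac13\Delta^{1/12}$.

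## 1. INTRODUCTION

A collection of balls *covers* a family of flats (affine subspaces) if each flat meets at least one ball. For a finite family $\mathcal F$ in $\mathbb R^d$, let $r_k(\mathcal F)$ be the least $r$ for which $k$ Euclidean balls of radius $r$ cover $\mathcal F$. This paper is about approximating $r_2(\mathcal F)$, and certifying that it is large, when the flats are axis-parallel and of high dimension.

The problem models the clustering of incomplete data. The possible completions of a record form a flat, and a nearby center suggests values for its missing entries. Gao, Langberg and Schulman [2010] treated lines, giving quasilinear $(2+\varepsilon)$-approximations for two and three centers. Their main tool was a Helly theorem for planar "crosses" that becomes true once the sets are slightly contracted. They asked for an extension to flats of higher dimension, and for further algorithmic uses of such Helly theorems.

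Lee and Schulman [2013] gave an approximation scheme for axis-parallel flats whose time is exponential in the dimension $\Delta$ of the flats. They also showed how little survives when $\Delta$ is unbounded, as it is when most entries of a record are missing. Unless P = NP, no finite ratio is possible in polynomial time for three centers, or for two centers and arbitrarily oriented flats. One center is a convex problem. This leaves the case of two centers and axis-parallel flats, for which they obtained the ratio $O(\Delta^{1/4})$.

**Algorithmic results.** Logarithms are to base 2, and $\Delta\ge4$ throughout.

THEOREM 1.1. *For every integer $1\le t\le\log\Delta$ there are a factor*
$$\alpha=O\big(t^{3/2}\Delta^{1/t}\log^2\Delta\big)$$
*and a randomized algorithm with the following guarantee. Given $r>0$ and a family $\mathcal F$ of $n$ axis-parallel flats of dimension at most $\Delta$ in $\mathbb R^d$, it either covers $\mathcal F$ by two balls of radius $\alpha r$ or correctly reports that $r<r_2(\mathcal F)$. Its expected running time is $O(nd)+n\Delta^{O(t)}$.*

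A constant $t$ gives the ratio $O(\Delta^\delta)$ in polynomial time. The choice $t=\lfloor\log\Delta\rfloor$ gives $O(\log^{3.5}\Delta)$ in quasi-polynomial time, and in polynomial time when $\Delta\le2^{\sqrt{\log n}}$. The next theorem shows that, for quasi-polynomial algorithms, only the exponent of the logarithm can be improved.

THEOREM 1.2. *For axis-parallel flats of unbounded dimension $\Delta$, approximating $r_2$ within any constant factor is NP-hard, even if all specified entries are $\pm1$. Moreover, for some $c>0$, no randomized quasi-polynomial algorithm achieves the ratio $(\log\Delta)^c$, unless every problem in NP has a randomized quasi-polynomial algorithm.*

**A Helly type theorem for two centers.** The pairs of centers that cover a given flat with radius $r$ form a union of two cylinders in $\mathbb R^d\times\mathbb R^d$. This is a high dimensional cross. Our main geometric result is that, after a polylogarithmic expansion, these crosses have a Helly number polynomial in $\Delta$.

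THEOREM 1.3. *For $t$ and $\alpha$ as in Theorem 1.1 there is a number $H=\Delta^{2+2/t}(\log\Delta)^{O(t)}$ with the following property. Let $\mathcal F$ be a finite family of axis-parallel flats of dimension at most $\Delta$ in $\mathbb R^d$, and let $r>0$. If every subfamily of at most $H$ flats can be covered by two balls of radius $r$, then $r_2(\mathcal F)\le\alpha r$.*

*In particular, for fixed $\delta\in(0,1)$ and large $\Delta$, one can take $H\le\Delta^{2+\delta}$ and $\alpha=(\log\Delta)^{O(1/\delta)}$.*

The Helly number is at least linear in $\Delta$, whatever the factor. For odd $\Delta$, take the flats $\{x_i=0,\ x_{i+1}=1\}$ in $\mathbb R^{\Delta+2}$, with cyclic indices. Two points pierce every proper subfamily, but not the whole family. Both the polylogarithmic expansion and the restriction to two centers are needed for a polynomial bound.

THEOREM 1.4. *Let $k\ge2$ and let $\Delta$ be sufficiently large. There are $r>0$ and a finite family $\mathcal F$ of axis-parallel flats of dimension at most $\Delta$ such that every subfamily of at most $2^{\Delta^{1/7}}$ flats can be covered by $k$ balls of radius $r$, while*
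$$r_k(\mathcal F)>\tfrac15(\log\Delta)^{1/4}\,r\quad\text{if }k=2,\qquad r_k(\mathcal F)>\tfrac13\Delta^{1/12}\,r\quad\text{if }k\ge3 .$$

**Our contribution.** Theorems 1.1 and 1.3 follow from one rounding procedure. Its input is a distribution on pairs of centers under which each flat is rarely missed. Its output is a single pair that serves all the flats, however many there are. It inspects only a few coordinates at a time, so it also works on the solution of a linear program that merely imitates a distribution.

**Related work.** For one center, $\Delta+2$ flats determine the radius within a factor of 2 [Gao et al. 2008]. Langberg and Schulman [2009] proved contractive Helly theorems for unions of fat convex sets, with bounds depending on the ambient dimension. Our crosses are unbounded and not fat. The ratio $O(\Delta^{1/4})$ of [Lee and Schulman 2013] rests on a Helly-type theorem for a single center. Approximation schemes for $k$-means with missing entries again take time exponential in $\Delta$ [Eiben et al. 2021; Cho and Oh 2021].

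The difficulty we face, that of serving every constraint at once, also arises in min-max graph cuts. There the natural linear program has a polynomial integrality gap [Charikar et al. 2017].

Several ingredients are borrowed. Representative flats come from [Gao et al. 2010], and our linear program is of the type introduced by Sherali and Adams [1990]. Exponentially distributed thresholds are familiar from low diameter decompositions [Linial and Saks 1993; Miller et al. 2013]. We also use filtering [Lin and Vitter 1992] and the halving argument of online learning [Littlestone 1988]. The lower bounds combine Nisan's [1991] argument on block sensitivity with the long-code approach to promise problems [Austrin et al. 2017].

**Comparison with coreset based techniques.** A subfamily that approximates the radius for *every* choice of centers would give a Helly theorem at once. Braverman et al. [2021] construct such coresets with a factor of roughly $\sqrt d$. This route cannot give Theorem 1.3.

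To see why, let $s$ be prime and index $d=s^4$ coordinates by pairs of elements of the field of order $s^2$. For each polynomial of degree at most $s$, take the flat with entry 1 on its graph. Place both centers at the vector that is 0 on one graph and 1 elsewhere. That flat is at distance $s$, and all the others are within $\sqrt s$. So a coreset with factor below $d^{1/8}$ must keep all of these exponentially many flats.

**Organization.** Section 2 reduces the dimension, states the rounding lemma and outlines its proof. Section 3 proves the lemma and Theorem 1.3. Section 4 proves Theorem 1.1. Theorems 1.2 and 1.4 are proved in the Appendix.

## 2. PRELIMINARIES AND HIGH-LEVEL DESCRIPTION OF ALGORITHM

All flats are axis-parallel from now on, and $\mathcal F=\{F_1,\dots,F_n\}$. The distance between two flats is the Euclidean distance on the coordinates that both specify. Since $\Delta$ is only an upper bound, we may assume that it exceeds a large absolute constant. Arithmetic on input numbers, rounding, and drawing an exponential random variable have unit cost.

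**Decision vs. general problem.** Suppose the entries are integers of absolute value at most $2^B$. Apply binary search, using Theorem 1.1, to the powers of two between $1/(8\alpha)$ and $2^{B+1}\sqrt d$. The largest radius succeeds. If the smallest succeeds, rounding the centers to integers gives a cover of radius 0. Otherwise $O(\log(B+\log d))$ trials find a radius $r$ that succeeds while $r/2$ fails. This gives a $2\alpha$-approximation.

**Problem structure.** Two representative flats determine all but $2\Delta$ coordinates of the centers.

LEMMA 2.1. *Let $m=2\Delta+1$, $\rho=3\lceil\sqrt m\rceil$ and $\beta\ge1$. In time $O(nd+n\Delta)$ one can either find three flats of $\mathcal F$ at pairwise distance greater than $2r$, or construct the following: flats $A_1,A_2\in\mathcal F$; sets $Y_1,\dots,Y_m$ of $O(\sqrt m)$ integers each; and flats $G_1,\dots,G_n$ in $\mathbb R^m$ whose entries in coordinate $j$ lie in $Y_j$. With $Y=\prod_jY_j$, they satisfy:*

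*(i) If $r_2(\{F_i:i\in I\}\cup\{A_1,A_2\})\le r$, then two balls of radius $\rho$ with centers in $Y$ cover $\{G_i:i\in I\}$.*

*(ii) Two balls of radius $\beta\rho$ that cover all the $G_i$ yield two balls of radius $(3\beta+3)r$ that cover $\mathcal F$.*

PROOF. Let $A_1=F_1$. Let $A_2$ be a flat at distance greater than $2r$ from $A_1$ if there is one, and otherwise let $A_2=A_1$. Let $J$ be the set of at most $2\Delta$ coordinates missing from $A_1$ or $A_2$. Call a flat *eligible for* $s\in\{1,2\}$ if it is within $2r$ of $A_s$ on the coordinates outside $J$. If $A_2=A_1$, every flat is eligible for both. A flat eligible for neither gives the required three flats.

Restrict each flat to $J$ and add one coordinate. Its entry is 0 for flats eligible only for 1, is $M=(6\beta+2)r$ for flats eligible only for 2, and is missing otherwise. Pad with unspecified coordinates to reach dimension $m$.

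In a cover as in (i), number the balls so that, when $A_1\ne A_2$, ball $s$ meets $A_s$. Every flat that meets ball $s$ is then eligible for $s$. Restricting the centers to $J$ and giving them the new entries 0 and $M$ therefore covers the restricted flats with radius $r$.

Conversely, take a cover of all the restricted flats with radius $r'<M/2$, numbered in the same way. The new coordinate forces every flat that meets ball $s$ to be eligible for $s$. Completing center $s$ with the entries of $A_s$ outside $J$ covers $\mathcal F$ with radius $r'+2r$.

It remains to discretize. Three entries of one coordinate that are pairwise more than $2r$ apart again give three flats. Otherwise the entries of each coordinate lie in two intervals of length $2r$. Take $r/\lceil\sqrt m\rceil$ as the unit of length and round the entries to integers. This moves each flat by at most $r/2$ and defines the $G_i$. Let $Y_j$ be the set of rounded entries in coordinate $j$, or $\{0\}$ if there are none.

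Moving each center coordinate to the nearest element of $Y_j$ at most doubles its distance to any entry. Radius $r$ thus becomes at most $3r$, which is $\rho$ units, proving (i). For (ii), take $r'=3\beta r+r/2<M/2$. □

From here on, $O_i$ is the set of coordinates specified by $G_i$, and $x_{ij}$, $j\in O_i$, are its entries.

### 2.1 Fractional clusterings

Think of the two centers $C_1,C_2\in Y$ as random. The *state* of coordinate $j$ is the pair $(C_{1j},C_{2j})$. The *label* $\sigma_i\in\{1,2,\bot\}$ names the center that serves $G_i$, with $\bot$ meaning that neither does.

A *fractional clustering with error $\varepsilon$* specifies, for each set $J$ of at most $2t+4$ coordinates, a distribution $\mu_J$ of their states. For each $i$ it also specifies a joint distribution $\mu_{J,i}$ of these states and $\sigma_i$. All these distributions agree on common marginals. Thus any event involving at most $2t+4$ coordinates and one label has a well defined probability. For every $i$ we require:

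- **(F1)** $\Pr[\sigma_i=\bot]\le\varepsilon$.
- **(F2)** For $j\in O_i$, with probability 1, either $\sigma_i=\bot$ or $|x_{ij}-C_{\sigma_ij}|\le\rho$.
- **(F3)** For every event $E$ determined by the states of at most $2t$ coordinates,
$$\sum_{j\in O_i}\mathbb E\big[(x_{ij}-C_{\sigma_ij})^2\,\mathbf 1\{\sigma_i\ne\bot\}\,\mathbf 1_E\big]\le\rho^2\Pr[E].$$

Any true distribution on $Y\times Y$ under which each flat is missed at radius $\rho$ with probability at most $\varepsilon$ gives an example.

Put $N=2m$. Let $R=2^{-h}$, where $h$ is the least integer with $2^h\ge12000\,N^{1/t}\ln^2N$. Set
$$\xi=\frac{R^2}{8(t+1)},\qquad\varepsilon=\xi R^t,\qquad\beta=\frac{35(t+1)^{3/2}}{R},\qquad\alpha=3\beta+3 .$$
This $\alpha$ has the order stated in Theorem 1.1.

LEMMA 2.2 (ROUNDING). *Given a fractional clustering with error at most $\varepsilon$, one can find two balls of radius $\beta\rho$ that cover $G_1,\dots,G_n$. The procedure reads only the distributions $\mu_J$ and takes expected time $m^{O(t)}$.*

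### 2.2 Overview of the rounding

We first reduce each coordinate to two values. The main task is then to decide which center gets which value. Call a coordinate together with one of its values a *node*. The distance between two nodes is the probability that the first center takes exactly one of them.

Apart from values that both centers often take, the nodes of one flat are mostly close together. So we would like to divide the nodes into cells of small diameter and decide each cell as a whole. A random division splits any given flat rarely, but it may split some flat very badly.

We build the cells from comparisons of the form "is $u$ much closer to $z$ than to $y$?" Such a comparison depends only on outcomes in which $y$ and $z$ disagree. Conditioning on that disagreement magnifies the distances that matter. When a comparison is too close to call, we locate $u$ recursively in the conditioned distribution, and compare its representative in its place. Close calls are rare, so each node uses at most $t+1$ distributions. By (F3), each of these separates only a small part of any flat from the rest of that flat.

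## 3. HELLY THEOREM FOR TWO CENTERS

### 3.1 Locating the nodes

Let $V$ be an ordered set of $N$ nodes. Each $u\in V$ carries a variable $X_u\in\{0,1\}$ determined by the state of one coordinate.

We define a tree of *calls*. A call $a$ has an event $E_a$, and the event of the root is the sure event. Write
$$D_a(u,v)=\Pr[X_u\ne X_v\mid E_a].$$
A call $a$ of depth at most $t$ has one child $a'$ for each triple $(\ell,y,z)$ with $1\le\ell\le h$ and $D_a(y,z)>R$. The child has the event $E_{a'}=E_a\cap\{X_y\ne X_z\}$ and the *test function*
$$g(u)=\frac{D_a(u,y)-D_a(u,z)}{D_a(y,z)} .$$
It also has a *threshold* $\theta=3/4-Z/\Lambda$, where $\Lambda=40\ln N$ and $Z$ is exponential with mean 1. Thresholds of different children are independent. They are drawn when first needed and are shared by all nodes.

The event of a call of depth at most $t$ involves at most $2t$ coordinates and has probability at least $R^t$.

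The quantity $\mathbf 1\{X_u\ne X_y\}-\mathbf 1\{X_u\ne X_z\}$ changes, when $u$ is replaced by $v$, only if both $X_y\ne X_z$ and $X_u\ne X_v$. In that case it changes by 2. Taking expectations given $E_a$ yields the key inequality
$$|g(u)-g(v)|\le2D_{a'}(u,v)\le2D_a(u,v)/R. \tag{1}$$

The following procedure has a width parameter $\gamma\in[4R,8R]$.

> LOCATE$(a,u,\gamma)$. Let $y$ be the first node of $V$. Perform steps $\ell=1,\dots,h$, and then return $y$.
>
> In step $\ell$, go through the nodes $z$ with $D_a(y,z)>R$ in decreasing order of $D_a(y,z)$, breaking ties by the order of $V$. For each $z$, perform the following *test*, where $a'$, $g$ and $\theta$ belong to the triple $(\ell,y,z)$.
>
> 1. If $|g(u)-\theta|>\gamma$, put $u'=u$. Otherwise *open* $a'$ and put $u'=$ LOCATE$(a',u,\gamma)$.
> 2. If $g(u')\ge\theta$, *accept* $z$: replace $y$ by $z$ and end the step.

A *run* is an execution starting at the root. It is *aborted* if it meets a threshold below $5/8$, or if it is about to open a child for the $(t+1)$st time in total.

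LEMMA 3.1. *In a run that is not aborted, every call $a$ returns a node $y$ with $D_a(u,y)\le R$, and every test satisfies $|g(u')-g(u)|\le2R$.*

PROOF. We use induction from the deepest calls upwards. The assertion about the tests of $a$ follows from (1) and the assertion about the children of $a$.

An accepted node $z$ therefore has $g(u)\ge5/8-2R\ge1/2$. That is,
$$D_a(u,z)\le D_a(u,y)-D_a(y,z)/2 .$$
So the distance from $u$ to the current node never increases.

Suppose $D_a(u,y)>R$ at the start of a step. Then $z=u$ is a candidate. It has $g(u)=1\ge\theta+2R$, so it is accepted if it is reached. Hence some $z$ with $D_a(y,z)\ge D_a(y,u)$ is accepted, and the distance is at least halved. After $h$ steps it is at most $R$. □

LEMMA 3.2. *For each $u$, the run with $\gamma=8R$ is aborted with probability at most $1/(2N)$.*

PROOF. For large $N$ we have $h+1\le3\ln N$. The run performs at most $(t+1)hN\le N^3$ tests, each with a threshold it has not used before. A threshold is below $5/8$ with probability $N^{-5}$. The first cause of abortion thus has probability at most $1/(4N)$.

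Call a test *live* if $\theta\le g(u)+8R$. We have $\Pr[\theta\le x]=\min\{1,e^{\Lambda(x-3/4)}\}$. So, given the past and given that a test is live, it opens a child with probability at most
$$1-e^{-16\Lambda R}\le p:=16\Lambda R .$$
A live test that opens no child accepts, and so ends a step. Before the $(t+1)$st opening there are at most $t+1$ calls, hence at most $h(t+1)$ such tests.

The second cause of abortion therefore requires $t+1$ openings among the first $(h+1)(t+1)$ live tests. Its probability is at most
$$\binom{(h+1)(t+1)}{t+1}p^{t+1}\le\big(e(h+1)p\big)^{t+1}\le\big(\tfrac12N^{-1/t}\big)^{t+1}\le\frac1{4N}.\qquad\square$$

The third property in the next lemma is what will make our bounds independent of the number of flats.

LEMMA 3.3. *In expected time $m^{O(t)}$ one can compute for every $u\in V$ a node $\varphi(u)$, a* type *in $\{0,\dots,t\}$, and a list $L(u)$ of at most $t+1$ calls of depth at most $t$, beginning with the root, such that:*

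*(i) $D_{\rm root}(u,\varphi(u))\le R$.*

*(ii) If $D_a(u,v)\le R^2$ for every call $a$ in both $L(u)$ and $L(v)$, then $\varphi(u)=\varphi(v)$.*

*(iii) Suppose $u$ and $v$ have the same type, their lists begin with the same $l$ calls, and $D_a(u,v)\le R^2/(t+1)$ for each of these calls. Then either both lists end there, or they have the same next call.*

PROOF. Perform the run of width $8R$ for every node. By Lemma 3.2, with probability at least $1/2$ none is aborted. Repeat with new thresholds until this happens.

Let $\gamma_s=4R(1+s/(t+1))$ for $0\le s\le t+1$. In the run of $u$, at most $t$ tests have $|g(u)-\theta|\le8R$. So for some $s\in\{0,\dots,t\}$, no test has
$$\gamma_s<|g(u)-\theta|\le\gamma_{s+1}. \tag{2}$$
Choose such an $s$ as the type of $u$, and run $u$ again with width $\gamma_s$. Let $\varphi(u)$ be the result. Let $L(u)$ consist of the root followed by the calls of this second run, in the order in which they are opened.

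By Lemma 3.1, a test with $|g(u)-\theta|>2R$ is decided by the sign of $g(u)-\theta$, whether or not its child is opened. Hence the second run is the first run with some recursive calls skipped. It is not aborted, and none of its tests satisfies (2). Lemma 3.1 now gives (i).

For (ii), we show that every call made by both $u$ and $v$ returns the same node for both, by induction from the deepest calls upwards. Follow the tests of such a call in order. If both runs open the child, they receive the same node from it and decide alike. Otherwise, say, $|g(u)-\theta|>4R$. By (1), $|g(u)-g(v)|\le2R$. So $g(v)-\theta$ has the same sign and exceeds $2R$ in absolute value, and again they decide alike.

For (iii), let $s$ be the common type and follow the two runs in lockstep. In any test belonging to one of the first $l$ calls, (1) gives
$$|g(u)-g(v)|\le\frac{2R}{t+1}<\gamma_{s+1}-\gamma_s .$$
If one of the two values is within $\gamma_s$ of $\theta$, the other is within $\gamma_{s+1}$. As (2) never occurs, it is also within $\gamma_s$. So both runs open the child, or neither does. If neither does, both values lie on the same side of $\theta$. The runs thus coincide until they end or open the same next call. □

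### 3.2 Choosing the centers

PROOF. **(of Lemma 2.2)** There are three steps.

*Step 1: two values per coordinate.* For $x\in Y_j$, let $\lambda_j(x)$ be the least $\lambda\ge0$ such that $[x-\lambda,x+\lambda]$ contains $C_{1j}$ or $C_{2j}$ with probability at least $3/4$. No three of these intervals are pairwise disjoint, since with positive probability two points would meet all three. So two points $p_{j0}<p_{j1}$ pierce them all.

Let $w_j=(p_{j1}-p_{j0})^2$. The *bit* of a number in coordinate $j$ is the index of the nearer of the two points, with ties going to 0. Let $b_{ij}$ be the bit of $x_{ij}$.

By minimality of $\lambda_j$ and (F1), with probability at least $1/4-\varepsilon\ge1/8$ we have $\sigma_i\ne\bot$ and $|x_{ij}-C_{\sigma_ij}|\ge\lambda_j(x_{ij})$. So (F3) gives
$$\sum_{j\in O_i}(x_{ij}-p_{jb_{ij}})^2\le\sum_{j\in O_i}\lambda_j(x_{ij})^2\le8\rho^2. \tag{3}$$

*Step 2: the rule.* Take as nodes the pairs $(j,b)$ with $1\le j\le m$ and $b\in\{0,1\}$. Let $X_{(j,b)}=1$ if $C_{1j}$ has bit $b$, and $X_{(j,b)}=0$ otherwise. Apply Lemma 3.3. The nodes $(j,0)$ and $(j,1)$ are at distance 1, so $\varphi(j,0)\ne\varphi(j,1)$ by (i) and the triangle inequality.

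Say that a call $a$ *merges $j$ to $b$* if
$$\Pr[\,C_{1j}\text{ and }C_{2j}\text{ both have bit }b\mid E_a\,]>2\xi .$$
To define coordinate $j$ of the centers $c_1,c_2$, scan $L(j,0)$ and then $L(j,1)$.

- At the first call that merges $j$ to some $b$, set $c_{1j}=c_{2j}=p_{jb}$. If both bits qualify, take either.
- If there is no such call, *split* $j$. Choose $b$ so that $\varphi(j,b)$ precedes $\varphi(j,1-b)$ in $V$, and set $c_{1j}=p_{jb}$ and $c_{2j}=p_{j,1-b}$.

*Step 3: every flat is served.* Fix $i$. For $j\in O_i$ and a call $a$ of depth at most $t$, put
$$\pi_a(j)=\Pr[\,\sigma_i\ne\bot\text{ and the bit of }C_{\sigma_ij}\text{ is not }b_{ij}\mid E_a\,].$$
If the bit of a number $c$ is not $b_{ij}$, then
$$w_j\le4(c-p_{jb_{ij}})^2\le8(c-x_{ij})^2+8(x_{ij}-p_{jb_{ij}})^2 .$$
Hence (F3) and (3) give
$$\sum_{j\in O_i}w_j\pi_a(j)\le72\rho^2. \tag{4}$$

Call $a$ *exceptional for $j$* if $\pi_a(j)>\xi$ or if $a$ merges $j$ to $b_{ij}$. We record two facts. Both use $\Pr[\sigma_i=\bot\mid E_a]\le\varepsilon/R^t=\xi$.

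(a) If $\pi_a(j)\le\xi$, then $a$ does not merge $j$ to $1-b_{ij}$. Indeed, both centers have that bit with conditional probability at most $\xi+\pi_a(j)$. In particular, every call that merges $j$ is exceptional for $j$.

(b) If $a$ is exceptional for neither $j$ nor $j'$, then
$$D_a\big((j,b_{ij}),(j',b_{ij'})\big)=D_a\big((j,1-b_{ij}),(j',1-b_{ij'})\big)\le7\xi\le\frac{R^2}{t+1}.$$
Indeed, outside an event of conditional probability at most $\xi+2\xi+4\xi$, the label is not $\bot$, center $\sigma_i$ has the bit of $G_i$ in both coordinates, and the other center has it in neither. The two variables are then equal.

For a node $u=(j,b)$ with $j\in O_i$, let $a(u)$ be the first call in $L(u)$ that is exceptional for $j$, if there is one. Divide these nodes into $2(t+1)$ groups, according to their type and to whether $b=b_{ij}$.

Suppose $u$ and $v$ lie in one group, and $a(u)$ and $a(v)$ occupy the same position in their lists. Starting from the root, fact (b) and Lemma 3.3(iii) show inductively that the lists agree up to and including that position. So $a(u)=a(v)$. The set $\mathcal A$ of all calls $a(u)$ therefore has at most $2(t+1)^2$ elements.

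Let $P$ be the set of $j\in O_i$ with $\pi_a(j)>\xi$ for some $a\in\mathcal A$. By (4),
$$\sum_{j\in P}w_j\le2(t+1)^2\cdot\frac{72\rho^2}{\xi}=\frac{1152(t+1)^3\rho^2}{R^2}. \tag{5}$$
We claim that one of $c_1,c_2$ equals $p_{jb_{ij}}$ in every coordinate $j\in O_i\setminus P$.

Consider such a $j$. If $a(j,b)$ exists, then $\pi_{a(j,b)}(j)\le\xi$. So this call merges $j$ to $b_{ij}$, and by (a) not to the other bit. Also by (a), it is the first call in $L(j,b)$ that merges $j$. Thus, if $a(j,0)$ or $a(j,1)$ exists, both centers receive the value $p_{jb_{ij}}$.

For each remaining $j$, neither list contains a call exceptional for $j$, and so $j$ is split. By (b) and Lemma 3.3(ii), all these coordinates have the same value of $\varphi(j,b_{ij})$, and the same value of $\varphi(j,1-b_{ij})$. So the same center receives $p_{jb_{ij}}$ in all of them. This proves the claim.

By (3) and (5), the distance from that center to $G_i$ is at most
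$$\sqrt8\,\rho+34(t+1)^{3/2}\rho/R\le\beta\rho.\qquad\square$$

### 3.3 From small subfamilies to a distribution

PROOF. **(of Theorem 1.3)** Let $K=O(m\log m)$ be an upper bound on $\ln|Y\times Y|$, and put $H=\lceil K/\varepsilon\rceil+3$. Then
$$H=O\big(t\,m\log m\cdot R^{-t-2}\big)=\Delta^{2+2/t}(\log\Delta)^{O(t)}.$$
As $H\ge3$, the hypothesis excludes the first outcome of Lemma 2.1.

We build a set $I$ of indices, initially empty. Let $\mathcal C$ be the set of pairs in $Y\times Y$ that cover $\{G_i:i\in I\}$ with radius $\rho$. While some $G_i$ is missed by more than an $\varepsilon$ fraction of $\mathcal C$, add $i$ to $I$.

Each addition multiplies $|\mathcal C|$ by less than $1-\varepsilon$, so $H-2$ additions would leave $\mathcal C$ empty. By the hypothesis and Lemma 2.1(i), $\mathcal C$ is nonempty whenever $|I|\le H-2$. The process therefore stops earlier, with $\mathcal C$ nonempty.

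The uniform distribution on $\mathcal C$ now gives a fractional clustering with error $\varepsilon$. Lemma 2.2 and Lemma 2.1(ii) give $r_2(\mathcal F)\le\alpha r$.

For the last assertion, take $t=\lfloor c\,\delta\log\Delta/\log\log\Delta\rfloor$ with a small absolute constant $c>0$. □

## 4. DECISION 2-CENTER PROBLEM

The set $\mathcal C$ above cannot be handled efficiently. The algorithm finds a fractional clustering by linear programming instead.

PROOF. **(of Theorem 1.1)** Apply Lemma 2.1. If it returns three flats, report that $r<r_2(\mathcal F)$.

Otherwise we look for a fractional clustering with error 0. Its defining conditions are linear in the probabilities. It suffices to impose (F3) for events that fix the states of at most $2t$ coordinates, since the other events are disjoint unions of these. Condition (F2) deletes some variables, after which all coefficients are integers of absolute value at most $\rho^2$.

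The vector $\mu=(\mu_J)_J$ has $m^{O(t)}$ entries. Let $Q_i$ be the set of vectors $\mu$ for which suitable distributions $\mu_{J,i}$ exist. No condition involves two labels, so we need a point of $Q=\bigcap_iQ_i$.

Each $Q_i$ is a projection of a polytope with a description of length $m^{O(t)}$. Hence $Q$ is defined by inequalities of bit length $m^{O(t)}$. One linear program tests membership in $Q_i$, and its dual supplies a separating inequality if the test fails. Doing this for every $i$ gives a separation oracle for $Q$.

The ellipsoid method finds a point of a rational polyhedron, or shows that it is empty, with a number of steps and oracle calls polynomial in the dimension and in the bit length of one defining inequality [Grötschel et al. 1988, Section 6.4]. Here this takes total time $n\,m^{O(t)}$.

If $r_2(\mathcal F)\le r$, then Lemma 2.1(i) gives a point of $Q$. So if $Q$ is empty we report that $r<r_2(\mathcal F)$. Otherwise Lemma 2.2 and Lemma 2.1(ii) produce a cover of radius $\alpha r$. The randomness affects only the running time. □

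## 5. CONCLUSIONS AND FUTURE WORK

For two centers and axis-parallel flats, a polylogarithmic loss in the radius is necessary and sufficient for a polynomial Helly number. Under the assumption of Theorem 1.2, it is also necessary and sufficient for quasi-polynomial running time.

Three gaps remain. We have not obtained a polylogarithmic ratio in time polynomial in $\Delta$. The exponents of $\log\Delta$ in our upper and lower bounds differ. Finally, we do not know where the Helly number lies between $\Delta$ and $\Delta^{2+\delta}$.

## Appendix

## A. PROOFS OF THE LOWER BOUNDS

### A.1 Encoding Boolean constraints by flats

A *star system* of arity $L$ has Boolean variables, constraints $X=X'$ or $X\ne X'$ between distinct variables, and *stars* $(X_0;X_1,\dots,X_L)$. The leaves $X_1,\dots,X_L$ may repeat, but they are distinct from the hub $X_0$. An assignment is *proper* if it satisfies the constraints. The *load* of a star is the number of indices $\nu\ge1$ for which $X_\nu$ and $X_0$ receive different values.

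LEMMA A.1. *A star system with $v$ variables can be encoded by a family $\mathcal F$ in dimension $vL^3$, with entries $\pm1$, having two flats per variable, one per constraint and $L^2$ per star, such that:*

*(i) A proper assignment gives two centers. Each flat of a star of load $\tau$ is within $2\sqrt\tau$ of one of them, and each flat of a variable or constraint contains one of them.*

*(ii) If $r_2(\mathcal F)<\sqrt L$, there is a proper assignment with all loads less than $L$.*

PROOF. Give a variable $X$ the coordinates $(X,\nu,j)$ with $\nu\in[L]$ and $j\in[L^2]$. Its two flats $X^+$ and $X^-$ fix all these coordinates to $+1$ and to $-1$ respectively. The constraint $X=X'$ gives the flat $X^+\cap X'^+$, and $X\ne X'$ gives $X^+\cap X'^-$. A star gives one flat for each $j\in[L^2]$: the part of $X_0^+$ on which the coordinates $(X_\nu,\nu,j)$, $\nu\in[L]$, equal $+1$.

For (i), let $c$ be $+1$ on the coordinates of true variables and $-1$ elsewhere. Use the centers $c$ and $-c$.

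For (ii), take a cover of radius less than $\sqrt L$. Each ball meets exactly one of $X^+$ and $X^-$. Make $X$ true if the first ball meets $X^+$. The flats of the constraints make this assignment proper.

Suppose a star has load $L$. Its flats can be met only by the ball that meets $X_0^+$, and this ball meets every $X_\nu^-$. So its center has fewer than $L$ nonnegative coordinates among those of each leaf. Hence, for some $j\in[L^2]$, all $L$ coordinates $(X_\nu,\nu,j)$ of the center are negative. The $j$th flat of the star is then at distance greater than $\sqrt L$, a contradiction. □

Let $q$ divide $L$. The *subset gadget* on a finite nonempty set $\Sigma$ has a variable $X_S$ for each $S\subseteq\Sigma$, and the constraint $X_\emptyset\ne X_\Sigma$. For each $S$ and all pairwise disjoint nonempty sets $B_1,\dots,B_q\subseteq\Sigma$, it has a star with hub $X_S$ and leaves $X_{S\triangle B_1},\dots,X_{S\triangle B_q}$, each repeated $L/q$ times.

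An element $a\in\Sigma$ gives a proper assignment, in which $X_S$ is true exactly when $a\in S$. All its loads are at most $L/q$.

LEMMA A.2. *Take a proper assignment of the subset gadget with all loads less than $L$. Call $S$* marked *if $X_S\ne X_\emptyset$. Then some marked set has fewer than $q$ elements, and some set of fewer than $q^2$ elements meets every marked set.*

PROOF. The set $\Sigma$ is marked and $\emptyset$ is not. A minimal marked set $S$ has fewer than $q$ elements, since otherwise $q$ of its singletons give a star of load $L$ with hub $X_S$.

Take a maximal family of pairwise disjoint minimal marked sets. It has fewer than $q$ members, since otherwise a star with hub $X_\emptyset$ has load $L$. Its union meets every marked set. □

### A.2 Lower bounds on the Helly number

PROOF. **(of Theorem 1.4 for $k=2$)** Let
$$q=\lfloor\tfrac14\sqrt{\log\Delta}\rfloor,\qquad\tau=\lfloor\Delta^{1/7}\rfloor+1,\qquad L=q\tau,\qquad|\Sigma|=6q^2 .$$
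Take $L$ subset gadgets on $\Sigma$, with variables $X_{\nu,S}$ for $\nu\in[L]$. Require all the variables $X_{\nu,\emptyset}$ to be equal. For every choice of nonempty sets $S_1,\dots,S_L$, each with fewer than $q$ elements, add the *joining star*
$$(X_{1,\emptyset};\,X_{1,S_1},\dots,X_{L,S_L}).$$
Encode this system by Lemma A.1. The dimension is $L^42^{6q^2}\le\Delta^{4/7+3/8+o(1)}\le\Delta$.

If $r_2(\mathcal F)<\sqrt L$, Lemmas A.1 and A.2 give a marked set of fewer than $q$ elements in each gadget. The joining star of these sets has load $L$, a contradiction. So $r_2(\mathcal F)\ge\sqrt{q\tau}$.

Now assign each gadget by an independent uniform element of $\Sigma$. The stars inside the gadgets have load at most $\tau$. A fixed joining star has load at least $\tau$ with probability at most
$$\binom L\tau\Big(\frac1{6q}\Big)^\tau\le(e/6)^\tau<2^{-\tau}.$$
So every subfamily of at most $2^\tau$ flats is covered with radius $r=2\sqrt\tau$. The ratio is at least $\sqrt q/2$, which exceeds $\frac15(\log\Delta)^{1/4}$ for large $\Delta$. □

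PROOF. **(of Theorem 1.4 for $k\ge3$)** First let $k=3$. Let $s$ be the largest odd integer with $s^3+s^2+2\le\Delta$, and let $\tau=\lfloor\sqrt s\rfloor$. We use a coordinate 0, coordinates $(\nu,a)$, and coordinates $(\nu,a,j)$, where $\nu,j\in[s]$ and $a\in\mathbb Z_s$. There are three kinds of flats.

- $Z_2$ and $Z_3$ fix coordinate 0 to $s$ and to $2s$ respectively.
- $U_{\nu,a}$ fixes $(\nu,a)$ to 0, fixes $(\nu,a+1)$ to $s$, and fixes $(\nu,a,j)$ to 1 for all $j$.
- $T_{A,j}$, for a map $A:[s]\to\mathbb Z_s$ and $j\in[s]$, fixes coordinate 0 and all the coordinates $(\nu,A(\nu),j)$ to 0.

Suppose three balls of radius less than $\sqrt s/2$ cover the family. Two different balls meet $Z_2$ and $Z_3$. The third, with center $c$, must meet all the flats $T_{A,j}$.

For each $\nu$, the flats $U_{\nu,a}$ form an odd cycle in which neighbors cannot share a ball. So the third ball meets some $U_{\nu,A(\nu)}$. Then $c$ has norm greater than $\sqrt s/2$ on the coordinates $(\nu,A(\nu),j)$, $j\in[s]$. Summing over $\nu$, the squared distances from $c$ to $T_{A,1},\dots,T_{A,s}$ total more than $s^2/4$. One of them exceeds $s/4$, a contradiction. Hence $r_3\ge\sqrt s/2$.

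Now take a subfamily of fewer than $\tau!$ flats. A uniformly random map $A$ agrees with a fixed map in at least $\tau$ places with probability at most $\binom s\tau s^{-\tau}\le1/\tau!$. So we can choose $A$ to agree in fewer than $\tau$ places with every map occurring in the subfamily.

Let the first center lie on every $U_{\nu,A(\nu)}$ and be 0 in all other coordinates. It is within $r=\sqrt\tau$ of every flat of the third kind in the subfamily. The rest of each cycle is a path, which we color alternately with 2 and 3. Flats of one color specify disjoint sets of coordinates, so they have a common point on $Z_2$ or $Z_3$ respectively.

For large $\Delta$ we have $\tau!>2^{\Delta^{1/7}}$, and the ratio is at least $s^{1/4}/2>\frac13\Delta^{1/12}$.

For $k>3$, add a coordinate that all these flats fix to 0. Add $k-3$ flats that fix it to $s,2s,\dots,(k-3)s$. Each new flat needs a ball of its own. □

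### A.3 Hardness of approximation

PROOF. **(of Theorem 1.2)** We use the following consequence of the PCP theorem [Arora et al. 1998] and parallel repetition [Raz 1998]. There is $c_0>0$ such that, for every $\ell\ge1$, a 3SAT formula of size $M$ can be converted in time $M^{O(\ell)}$ into a Label Cover instance. This is a bipartite graph with a set $\Sigma_v$ of at most $7^\ell$ labels at each vertex, and a map $f_e:\Sigma_u\to\Sigma_v$ on each edge $e=(u,v)$. A labeling satisfies $e$ if $f_e$ sends the label of $u$ to that of $v$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $2^{-c_0\ell}$ fraction.

Let $L=q=\lfloor2^{c_0\ell/3}\rfloor$. Place a subset gadget on each $\Sigma_v$. For each edge $e=(u,v)$ and each $T\subseteq\Sigma_v$, add the constraint $X_{v,T}=X_{u,f_e^{-1}(T)}$. Encode the system by Lemma A.1.

A labeling that satisfies all edges gives a proper assignment with loads at most 1. So $r_2\le2$ if the formula is satisfiable.

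Suppose $r_2<\sqrt q$. Lemmas A.1 and A.2 give, at each vertex $v$, a marked set $T_v$ with $|T_v|<q$ and a set $K_v$ with $|K_v|<q^2$ that meets all marked sets. For an edge $e=(u,v)$, the constraints for $T_v$ and for $\emptyset$ show that $f_e^{-1}(T_v)$ is marked at $u$. So it meets $K_u$.

Label each left vertex $u$ uniformly from $K_u$, and each right vertex $v$ uniformly from $T_v$. Each edge is satisfied with probability greater than $q^{-3}\ge2^{-c_0\ell}$, so the formula is satisfiable. The reduction therefore has gap $\sqrt q/2$.

The dimension and the number of flats are at most $M^{O(\ell)}(2q+2)^{7^\ell}q^3$. For constant $\ell$ this is polynomial, and the gap is an arbitrarily large constant.

For $\ell=\lceil\log\log M\rceil$ the size is $2^{(\log M)^{O(1)}}$ and the gap is $(\log M)^{\Omega(1)}$. As $\Delta$ is at most the dimension, the gap exceeds $(\log\Delta)^c$ for some absolute $c>0$. □
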